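\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\alph*)},noitemsep,topsep=2pt}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\AL{\mathscr{L}}
\def\K{\mathscr{K}}
\def\ox{\bar x}
\def\oz{\bar z}
\def\lm{\lambda}
\def\olm{\bar\lambda}
\def\hlm{\widehat\lambda}
\def\Lm{\Lambda}
\def\Th{\Theta}
\def\ph{\varphi}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

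\begin{document}
\begin{center}
{\bf SHARP CONVERGENCE RATES OF THE AUGMENTED LAGRANGIAN METHOD AT CRITICAL MULTIPLIERS IN PIECEWISE LINEAR-QUADRATIC COMPOSITE OPTIMIZATION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Hang and Sarabi proved that the augmented Lagrangian method for piecewise linear-quadratic composite problems converges linearly when it starts near a multiplier satisfying the second-order sufficient condition. We remove the requirement of a nearby starting multiplier and allow arbitrary polyhedral constraints in the subproblems. The method still converges, but its dual limit may be critical, and then the usual error bound fails. For ${\cal C}^4$ data and penalty parameters tending to infinity, however slowly, we show that the rate is nevertheless R-linear unless the limit has a one-sided cubic degeneracy. This exception cannot occur for equality constraints or for quadratic data. When it occurs, the dual error is $O(1/\sum_{j<k}\rho_j)$ for slowly growing penalty parameters $\rho_j$. Both rates are sharp. An adaptive rule retains the linear rate with bounded penalty parameters, whereas a constant parameter prescribed in advance need not.\par}

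\section{Introduction}

The augmented Lagrangian method (ALM) of Hestenes \cite{hes} and Powell \cite{pow} can converge fast on degenerate problems, whose Lagrange multipliers are not unique. The theory behind this fact assumes that a suitable multiplier is already known to good accuracy. The objective of this paper is to determine how the method behaves without that assumption. We work with the composite problem
\begin{equation}\label{comp}
\mbox{minimize}\;\;\ph(x)+g\big(\Phi(x)\big)\quad\mbox{subject to}\;\;x\in\Th,
\end{equation}
where $\ph:\R^n\to\R$ and $\Phi:\R^n\to\R^m$ are ${\cal C}^2$, the set $\Th$ is a convex polyhedron, and $g:\R^m\to(-\infty,\infty]$ is convex piecewise linear-quadratic (CPLQ). This format includes nonlinear programs, minimax problems and $\ell_1$-regularized problems. Its augmented Lagrangian is
$$
\AL(x,\lm,\rho):=\ph(x)+e_{1/\rho}g\big(\Phi(x)+\rho^{-1}\lm\big)-\frac{\|\lm\|^2}{2\rho},\qquad
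e_{1/\rho}g(y):=\min_z\Big\{g(z)+\frac\rho2\|y-z\|^2\Big\}.
$$
The ALM obtains $x^{k+1}$ by minimizing $\AL(\cdot,\lm^k,\rho_k)$ over $\Th$, locally and approximately, and then sets
\begin{equation}\label{upd}
\lm^{k+1}:=\nabla e_{1/\rho_k}g\big(\Phi(x^{k+1})+\rho_k^{-1}\lm^k\big).
\end{equation}

Let $(\ox,\olm)$ satisfy the second-order sufficient condition (SOSC). For equality constraints with linearly independent gradients, Bertsekas \cite[Section~2.2]{ber} showed that $\|\lm^0-\olm\|$ need only be small relative to the penalty parameter. The safeguarded method of Kanzow and Steck \cite{ks} also tolerates poor starting multipliers, again under conditions that make the multiplier unique. Fern\'andez and Solodov \cite{fs} removed all constraint qualifications for nonlinear programs, provided that $\lm^0$ is close to $\olm$. Hang and Sarabi \cite[Theorem~5.7]{hs} extended their theorem to \eqref{comp} with $\Th$ affine: from a neighborhood of $(\ox,\olm)$, the convergence is Q-linear for large $\rho_k$ and Q-superlinear if $\rho_k\to\infty$. Further work covers nonpolyhedral or nonconvex $g$ \cite{dm,hs2,r23} and, for equality constraints, replaces the SOSC by noncriticality \cite{iks}. These rate results also concern either a unique multiplier or a neighborhood of a suitable one.

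The restriction matters because degenerate problems usually have {\em critical} multipliers as well. Such multipliers tend to attract dual iterates, and the error bound used in \cite{fs,hs,iks} fails at them; see \cite{is,sar}. Izmailov \cite{izm} and Izmailov and Uskov \cite{iu} studied this attraction for the ALM and its effect on the rate. We know of no earlier theorem that gives the rate of the ALM for \eqref{comp} at a critical limit.

We assume the SOSC at a single multiplier $\olm$, let $\Th$ be any convex polyhedron, and change neither the augmented Lagrangian nor the update \eqref{upd}. We first prove that the whole primal-dual sequence converges to some $(\ox,\hlm)$ from any $\lm^0$, once the penalty parameters exceed a fixed multiple of $1+\|\lm^0-\olm\|$. Our main result, Theorem~\ref{main}, then gives three rates for ${\cal C}^4$ data and $\rho_k\to\infty$:
\begin{enumerate}
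\item Q-superlinear if $\hlm$ satisfies the SOSC;
\item R-linear if $\hlm$ is critical but not {\em one-sided} in the sense of Definition~\ref{ones};
\item $\|\lm^k-\hlm\|=O(1/\sum_{j<k}\rho_j)$ in all cases, provided that $\rho_k=o(\sum_{j<k}\rho_j)$.
\end{enumerate}
The rate in (b) holds however slowly $\rho_k$ grows, and so it can also be obtained with bounded penalty parameters (Theorem~\ref{bdd}). At critical limits we need an inexactness test on function values, and we show that stationarity alone is not enough. In the local setting of \cite{hs} stationarity does suffice, and Corollary~\ref{local} recovers the main theorem of that paper without the assumption that $\Th$ is affine.

Section~\ref{s2} collects the preliminaries. Section~\ref{s3} studies a single step of the method, and Section~\ref{s4} establishes growth conditions for the augmented dual function. The convergence analysis is in Section~\ref{s5}. Section~\ref{s6} lists classes of problems to which the linear rate applies and shows that the results are sharp.

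\section{Preliminary Definitions and Results}\label{s2}

We use the notation of \cite{rw}. In particular, $\B_r(x)$ is a closed ball, $\B$ is the unit ball, and $P_S$, $T_S$, $N_S$ are the projection, tangent cone and normal cone for a set $S$. The letters $C$ and $c$ denote positive constants that may change from line to line. All penalty parameters are at least $1$. We use Hoffman's lemma \cite{hof}: the distance to a nonempty polyhedron is at most a constant times the violation of the linear relations that define it.

Write $\dom g$ as a finite union of convex polyhedra $\Omega_i$, on each of which $g$ agrees with a quadratic function with symmetric Hessian $A_i$. Put $L(x,\lm):=\ph(x)+\la\lm,\Phi(x)\ra$. We fix a feasible point $\ox$ and set $\oz:=\Phi(\ox)$, $\bar p:=\ph(\ox)+g(\oz)$ and
$$
\Lm:=\big\{\lm\;\big|\;0\in\nabla_xL(\ox,\lm)+N_\Th(\ox),\;\lm\in\partial g(\oz)\big\}.
$$
It is convenient to treat the argument of $g$ as a separate variable. For $d=(w,v)\in\R^n\times\R^m$, define
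\begin{gather*}
U(d):=\Phi(\ox+w)-\oz-v,\qquad Jd:=\nabla\Phi(\ox)w-v,\qquad \Psi(d):=\nabla^2\Phi(\ox)(w,w),\\
F_\lm(d):=\ph(\ox+w)+g(\oz+v)-\bar p+\la\lm,U(d)\ra,\qquad
\ell(d,\lm,\rho):=F_\lm(d)+\frac\rho2\|U(d)\|^2.
\end{gather*}
Completing the square gives
\begin{equation}\label{lift}
\AL(\ox+w,\lm,\rho)-\bar p=\min_v\ell\big((w,v),\lm,\rho\big).
\end{equation}
By \cite[Theorem~2.26]{rw}, the minimizing $v$ is unique, and for this $v$ we have
$$
\nabla e_{1/\rho}g\big(\Phi(\ox+w)+\rho^{-1}\lm\big)=\lm+\rho U(d)\in\partial g(\oz+v).
$$

For the indices $i$ with $\oz\in\Omega_i$, let $K_i:=T_\Th(\ox)\times T_{\Omega_i}(\oz)$. The union $K$ of these polyhedral cones is the convex cone $T_\Th(\ox)\times T_{\dom g}(\oz)$. A small vector $d$ belongs to $K$ if and only if $(\ox,\oz)+d\in\Th\times\dom g$. For $d\in K_i$, put
$$
h_\lm(d):=\la\nabla_xL(\ox,\lm),w\ra+g'(\oz;v)-\la\lm,v\ra,\qquad
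Q_\lm(d):=\la\nabla^2_{xx}L(\ox,\lm)w,w\ra+\la A_iv,v\ra.
$$
Both functions are well defined and continuous on $K$. The first is sublinear on $K$ and linear on each $K_i$. Moreover, $h_{\lm+\nu}=h_\lm+\la\nu,J\cdot\ra$ and $Q_{\lm+\nu}=Q_\lm+\la\nu,\Psi(\cdot)\ra$. As $d\to0$ in $K$, Taylor's formula gives, uniformly for bounded $\lm$,
\begin{equation}\label{tay}
F_\lm(d)=h_\lm(d)+\tfrac12Q_\lm(d)+o(\|d\|^2),\qquad U(d)=Jd+\tfrac12\Psi(d)+o(\|d\|^2).
\end{equation}
For ${\cal C}^3$ data $\ph$ and $\Phi$, let $\Gamma_\lm(d):=\frac16\nabla^3_{xxx}L(\ox,\lm)(w,w,w)$. For ${\cal C}^4$ data we then have
\begin{equation}\label{tay4}
F_\lm(d)=h_\lm(d)+\tfrac12Q_\lm(d)+\Gamma_\lm(d)+O(\|d\|^4).
\end{equation}

A vector $\lm$ lies in $\Lm$ exactly when $h_\lm\ge0$ on $K$. Choosing finitely many generators for each $K_i$ and listing all of them as $e_1,\ldots,e_N$, we obtain
\begin{equation}\label{poly}
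\Lm=\big\{\lm\;\big|\;h_0(e_j)+\la\lm,Je_j\ra\ge0,\;j=1,\ldots,N\big\}.
\end{equation}
The closed cone $\K:=\{d\in K\,|\,Jd=0,\ h_\lm(d)=0\}$ does not depend on $\lm$. Define
$$
\Lm_+:=\big\{\mu\in\Lm\;\big|\;Q_\mu>0\mbox{ on }\K\setminus\{0\}\big\},\qquad
\Lm_0:=\big\{\mu\in\Lm\;\big|\;Q_\mu\ge0\mbox{ on }\K\big\}.
$$
The set $\Lm_+$ is open relative to $\Lm$. For $\mu\in\Lm$, the cone $\K$ consists of the pairs $d=(w,\nabla\Phi(\ox)w)$ with $w$ in the critical cone of \eqref{comp}. For these pairs, the formula for the second subderivative in \cite[Proposition~13.9]{rw} gives
$$
Q_\mu(d)=\la\nabla_{xx}^2L(\ox,\mu)w,w\ra+{\rm d}^2g(\oz,\mu)\big(\nabla\Phi(\ox)w\big).
$$
Thus $\Lm_+$ is the set of multipliers at which the SOSC of \cite{hs} holds. {\em Throughout the paper we assume that $\Lm_+\ne\emptyset$, and we fix $\olm\in\Lm_+$.}

\begin{Definition}[null directions and one-sided multipliers]\label{ones}
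A {\em null direction} of $\mu\in\Lm_0$ is a vector $d\in\K\setminus\{0\}$ with $Q_\mu(d)=0$. For ${\cal C}^3$ data, we call $\mu$ {\em one-sided} if it has a null direction $d$ such that $\Gamma_\mu(d)>0$ and $-d$ is not a null direction.
\end{Definition}

Null directions exist exactly when $\mu\in\Lm_0\setminus\Lm_+$. They minimize $Q_\mu$ over $\K$, and the optimality condition for this minimization says that $\mu$ is critical in the sense of \cite[Definition~3.1]{sar}.

We need two known consequences of the SOSC, both valid for every convex polyhedron $\Th$. The first is \cite[Theorem~4.3]{hs}. The second, which we use only in Corollary~\ref{local}, is due to Sarabi \cite{sar} and is recorded in \cite[Theorem~2.2]{hs}.

\begin{Theorem}[consequences of the SOSC]\label{known}
Let $\mu\in\Lm_+$.
\begin{enumerate}
\item There are $r\ge1$ and $\kappa,\gamma,\ve>0$ such that $\AL(x,\nu,r)\ge\bar p+\kappa\|x-\ox\|^2$ for all $x\in\Th\cap\B_\gamma(\ox)$ and $\nu\in\Lm\cap\B_\ve(\mu)$.
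\item For all $(x,\lm)$ near $(\ox,\mu)$ with $x\in\Th$,
$$
\|x-\ox\|+\dist(\lm,\Lm)\le C\Big(\dist\big(-\nabla_xL(x,\lm),N_\Th(x)\big)+\big\|\Phi(x)-\prox_g(\Phi(x)+\lm)\big\|\Big).
$$
\end{enumerate}
\end{Theorem}

We have $\|v\|\le\|U(d)\|+C\|w\|$ for $\|w\|\le\gamma$. Hence, after increasing $r$ and decreasing $\kappa$, part (a) and \eqref{lift} yield
\begin{equation}\label{G}
F_\nu(d)+\frac r2\|U(d)\|^2\ge\kappa\|d\|^2
\end{equation}
for all $\nu\in\Lm\cap\B_\ve(\mu)$ and all $d=(w,v)$ with $\ox+w\in\Th\cap\B_\gamma(\ox)$. From now on, $\gamma$ is any fixed radius for which this holds with $\mu=\olm$. We set $X:=\Th\cap\B_\gamma(\ox)$ and define the {\em augmented dual function}
$$
D(\lm,\rho):=\min_{x\in X}\AL(x,\lm,\rho)-\bar p=\min\big\{\ell(d,\lm,\rho)\;\big|\;\ox+w\in X\big\}\le0.
$$

\section{Variational Properties of Augmented Lagrangian Steps}\label{s3}

This section gives two estimates for one iteration of the method. Given $\lm\in\R^m$, $\rho\ge1$ and $\sigma\ge0$, we call $(x^+,\lm^+)$ a {\em step} from $\lm$ if $x^+\in X$, $\lm^+=\nabla e_{1/\rho}g(\Phi(x^+)+\rho^{-1}\lm)$, and
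\begin{equation}\label{test}
\AL(x^+,\lm,\rho)\le\min_{x\in X}\AL(x,\lm,\rho)+\frac{\sigma}{2\rho}\|\lm^+-\lm\|^2.
\end{equation}
This is a local form of Rockafellar's relative error criterion \cite{r76}. Exact minimizers over $X$ satisfy it, so steps always exist. The {\em displacement} of the step is $d=(x^+-\ox,v)$, where $v$ attains the minimum in \eqref{lift}. We write
$$
u:=U(d)=\rho^{-1}(\lm^+-\lm),\qquad b:=\frac\rho2\|u\|^2,\qquad\eta:=\sigma+\frac1\rho,\qquad D:=D(\lm,\rho).
$$
Then \eqref{test} reads
\begin{equation}\label{test2}
\ell(d,\lm,\rho)=F_\lm(d)+b\le D+\sigma b,
\end{equation}
and for every $\nu\in\R^m$ we have
\begin{equation}\label{id}
\|\lm^+-\nu\|^2-\|\lm-\nu\|^2=2\rho\big(\la\lm-\nu,u\ra+b\big)=2\rho\big(\ell(d,\lm,\rho)-F_\nu(d)\big).
\end{equation}

For convex problems, an exact step does not increase the distance to any multiplier \cite{r76}. The next result gives a version of this property for \eqref{comp}.

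\begin{Proposition}[Fej\'er inequality]\label{fej}
Consider a step whose displacement satisfies \eqref{G} for some $\nu\in\R^m$, $r\ge1$ and $\kappa>0$. Put $M:=\|\lm-\nu\|$.
\begin{enumerate}
\item If $r\eta\le1/2$, then $\|\lm^+-\lm\|\le4M$ and
$$
\|\lm^+-\nu\|^2+2\kappa\rho\|d\|^2\le(1+16r\eta)M^2+2\rho D.
$$
\item There is $\delta>0$, depending only on the problem, $r$, $\kappa$ and a bound on $\|\nu\|$, such that $\eta(1+M)\le\delta$ implies
\begin{equation}\label{fejer}
\|\lm^+-\nu\|^2+\kappa\rho\|d\|^2\le M^2+\rho D.
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
By \eqref{G}, \eqref{test2} and $\sigma+r/\rho\le r\eta$,
\begin{equation}\label{basic}
\la\lm-\nu,u\ra+b\le D+r\eta b-\kappa\|d\|^2.
\end{equation}
If $r\eta\le1/2$, this gives $b/2\le M\|u\|$. Hence $\rho\|u\|\le4M$ and $2\rho b\le16M^2$, and (a) follows from \eqref{id} and \eqref{basic}.

For (b), take $\delta\le1/(8r)$. By \eqref{id} and \eqref{basic}, it suffices to prove
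\begin{equation}\label{need}
2r\eta b\le\kappa\|d\|^2-D.
\end{equation}
Since $D\le0$, we may assume that $\kappa\|d\|^2<2r\eta b$. Then $\rho\|d\|^2\le16r\eta M^2/\kappa\le2M/\kappa$. We compare $d$ with $d/2$, which is admissible in the definition of $D$ because $X$ is convex. As $g$ is convex and $\ph,\Phi$ are ${\cal C}^2$,
$$
\|U(d/2)-u/2\|\le C\|d\|^2,\qquad F_\lm(d/2)\le\tfrac12F_\lm(d)+C(1+M)\|d\|^2.
$$
Consequently, with constants that do not depend on $\delta$,
\begin{align*}
D\le\ell(d/2,\lm,\rho)&\le\tfrac12F_\lm(d)+\tfrac14b+C\big(1+M+\rho\|u\|+\rho\|d\|^2\big)\|d\|^2\\
&\le\tfrac12(D+\sigma b-b)+\tfrac14b+C(1+M)\eta b.
\end{align*}
Thus $D\le-b/2+C\delta b\le-b/4$ if $\delta$ is small. Since $2r\eta\le1/4$, this proves \eqref{need}.
\end{proof}

\begin{Proposition}[steps as approximate projections]\label{proj}
Let $W\subset\R^m$ be compact with $P_\Lm(W)\subset\Lm_+$. There are $C,\bar\eta>0$ such that every step from $\lm\in W$ with $\eta\le\bar\eta$ satisfies
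$$
\|x^+-\ox\|+\|\lm^+-P_\Lm(\lm)\|\le C\sqrt\eta\,\dist(\lm,\Lm).
$$
\end{Proposition}

\begin{proof}
Put $\nu:=P_\Lm(\lm)$ and $M:=\|\lm-\nu\|$. Proposition~\ref{fej}(a), applied at $\olm$, gives $\|d\|^2\le C/\rho$. Cover the compact set $P_\Lm(W)$ by finitely many of the neighborhoods from Theorem~\ref{known}(a). For small $\bar\eta$, it follows that \eqref{G} holds for our $\nu$ and $d$, with constants depending only on $W$.

Since $\lm-\nu\in N_\Lm(\nu)$, formula \eqref{poly} gives $\nu-\lm=\sum_j\alpha_jJe_j$, where $\alpha_j\ge0$ and only indices with $h_\nu(e_j)=0$ occur. By Carath\'eodory's theorem, the vectors $Je_j$ that occur can be taken linearly independent, and then $\alpha_j\le CM$. The vector $e:=\sum_j\alpha_je_j\in K$ satisfies $Je=\nu-\lm$ and $\|e\|\le CM$. Also $h_\nu(e)=0$, because $h_\nu$ is sublinear and nonnegative on $K$. By \eqref{tay},
$$
2\rho D\le2\rho\,\ell(e/\rho,\lm,\rho)=2\rho F_\nu(e/\rho)+\|\lm-\nu+\rho U(e/\rho)\|^2-M^2\le(C/\rho-1)M^2.
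$$
Inserting this in Proposition~\ref{fej}(a) gives $\|\lm^+-\nu\|^2+2\kappa\rho\|d\|^2\le C\eta M^2$, which proves the claim.
\end{proof}

\section{Growth Conditions for Augmented Dual Functions}\label{s4}

Inequality \eqref{fejer} suggests measuring the progress of a step by $-\rho D$. In this section we bound this quantity from below.

\begin{Lemma}[limits of maximizing sequences]\label{limit}
If $\lm^k\to\mu$ and $\rho_kD(\lm^k,\rho_k)\to0$, then $\mu\in\Lm_0$.
\end{Lemma}

\begin{proof}
For $e\in K$ and small $t>0$, testing with $te/\rho_k$ gives $\rho_kD(\lm^k,\rho_k)\le th_{\lm^k}(e)+Ct^2$. Letting $k\to\infty$ and then $t\downarrow0$, we get $h_\mu(e)\ge0$. Hence $\mu\in\Lm$. For $e\in\K$, testing with $te/\sqrt{\rho_k}$ gives $\rho_kD(\lm^k,\rho_k)\le\frac12t^2Q_{\lm^k}(e)+o(t^2)$, uniformly in $k$. The same passage to the limit yields $Q_\mu(e)\ge0$.
\end{proof}

The next theorem replaces the error bound at a critical multiplier. It is needed only along directions normal to $\Lm_+$.

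\begin{Theorem}[dual growth along normal directions]\label{growth}
Let $\ph$ and $\Phi$ be ${\cal C}^4$. Suppose that $\lm^k\to\mu\in\Lm_0$, that $E_k:=\|\lm^k-\mu\|>0$, and that
\begin{equation}\label{normal}
\limsup_{k\to\infty}\frac{\la\lm^k-\mu,\nu-\mu\ra}{E_k}\le0\quad\mbox{for every }\nu\in\Lm_+.
\end{equation}
Then, for any $\rho_k\ge1$, there is $c>0$ such that for all large $k$,
$$
-\rho_kD(\lm^k,\rho_k)\ge\begin{cases}cE_k^2&\mbox{if $\mu$ is not one-sided},\\ cE_k^2\min\{1,\rho_kE_k\}&\mbox{in any case}.\end{cases}
$$
\end{Theorem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which the estimate holds with some $c>0$. We may therefore assume that $(\lm^k-\mu)/E_k$ converges to a unit vector $\zeta$.

Suppose first that $h_\mu(e)=0$ and $\la\zeta,Je\ra<0$ for some $e\in K$. For large $k$ and small $t>0$, \eqref{tay} gives $\ell(te,\lm^k,\rho_k)\le-cE_kt+C\rho_kt^2$. The choice $t=cE_k/(2C\rho_k)$ yields the first estimate, which is the stronger of the two.

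Suppose now that there is no such $e$. Then \eqref{poly} shows that $\mu+t\zeta\in\Lm$ for small $t>0$. We claim that
\begin{equation}\label{dir}
\la\zeta,\Psi(e)\ra<0\quad\mbox{for some null direction $e$ of $\mu$}.
\end{equation}
Assume the contrary and let $\zeta_\ve:=\zeta+\ve(\olm-\mu)$ with $\ve>0$. By convexity, $\mu+t\zeta_\ve\in\Lm$ for small $t>0$. Every null direction $e$ satisfies $\la\zeta_\ve,\Psi(e)\ra\ge\ve Q_{\olm}(e)>0$. Hence $Q_\mu$ is bounded away from zero on the compact set of unit vectors $e\in\K$ with $\la\zeta_\ve,\Psi(e)\ra\le0$. It follows that $\mu+t\zeta_\ve\in\Lm_+$ for small $t>0$. Now \eqref{normal} gives $\la\zeta,\zeta_\ve\ra\le0$, which is false for small $\ve$. This proves \eqref{dir}.

For $e$ as in \eqref{dir}, large $k$ and small $t>0$, we obtain from \eqref{tay} and \eqref{tay4} that
$$
D(\lm^k,\rho_k)\le\ell(te,\lm^k,\rho_k)\le-cE_kt^2+\Gamma_\mu(e)t^3+C\rho_kt^4.
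$$
Take $t^2=\theta^2\min\{E_k/\rho_k,E_k^2\}$ with a small fixed $\theta>0$. The right-hand side is then at most $-cE_kt^2/2$, which gives the second estimate. If $\mu$ is not one-sided, we can arrange that $\Gamma_\mu(e)\le0$ by replacing $e$ with $-e$ if necessary, since $\Psi$ is even and $\Gamma_\mu$ is odd. The choice $t^2=\theta^2E_k/\rho_k$ then gives the first estimate.
\end{proof}

We also need to know how negative $Q_\mu$ can be outside $\K$. Given $\mu\in\Lm_0$, let $K_i^0:=\{d\in K_i\,|\,h_\mu(d)=0\}$, and let $B_i$ be the symmetric bilinear form of the quadratic expression that defines $Q_\mu$ on $K_i$. The alternative below is related to Eaves's criterion for the solvability of quadratic programs \cite{eav}.

\begin{Lemma}[second-order alternative]\label{alt}
Let $\mu\in\Lm_0$. Then
\begin{equation}\label{crude}
Q_\mu(d)\ge-C\|d\|\big(h_\mu(d)+\|Jd\|\big)\quad\mbox{for all }d\in K.
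\end{equation}
If $\ph$ and $\Phi$ are ${\cal C}^4$, then at least one of the following also holds:
\begin{enumerate}
\item $Q_\mu(d)\ge-C\big(\|d\|h_\mu(d)+\|Jd\|^2\big)$ for all $d\in K$;
\item there is $c>0$ such that $\rho^3D(\lm,\rho)\le-c$ whenever $\rho\ge1$ and $\rho\|\lm-\mu\|\le c$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $d\in K_i$, and let $d'$ be its projection onto the cone $K_i^0\cap\ker J\subset\K$. Then $\|d'\|\le\|d\|$ and $Q_\mu(d')\ge0$. Hoffman's lemma gives $\|d-d'\|\le C(h_\mu(d)+\|Jd\|)$, and \eqref{crude} follows.

Suppose that for some $i$ there are $e,f\in K_i^0$ with
\begin{equation}\label{couple}
Je=0,\qquad Q_\mu(e)=0,\qquad B_i(e,f)<0.
\end{equation}
For small $t>0$, put $d:=t^2e/\rho+t^3f/\rho^2\in K_i^0$. Then $\|d\|\le Ct^2/\rho$ and $\|U(d)\|\le Ct^3/\rho^2$. By \eqref{tay4},
$$
\rho^3D(\lm,\rho)\le\rho^3\ell(d,\lm,\rho)\le t^5B_i(e,f)+Ct^6+Ct^3\rho\|\lm-\mu\|.
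$$
Fixing $t$ small enough proves (b).

Suppose next that \eqref{couple} never occurs. Fix $i$ and write $K_i^0=Z(\R^s_+)$ for a matrix $Z$. We claim that
\begin{equation}\label{copos}
Q_\mu(Z\alpha)+C\|JZ\alpha\|^2\ge0\quad\mbox{for all }\alpha\in\R^s_+.
\end{equation}
Call $\xi\in\R^s_+\setminus\{0\}$ null if $JZ\xi=0$ and $Q_\mu(Z\xi)=0$. If the support of $\alpha$ contains the support of a null $\xi$, we can write $\alpha=\alpha'+t\xi$, where $t>0$ and $\alpha'\in\R^s_+$ has smaller support. Then $JZ\alpha=JZ\alpha'$ and
$$
Q_\mu(Z\alpha)=Q_\mu(Z\alpha')+2tB_i(Z\xi,Z\alpha')\ge Q_\mu(Z\alpha').
$$
By induction on the support, it suffices to prove \eqref{copos} on the faces of $\R^s_+$ that contain no null vector. On such a face, the unit vectors with $Q_\mu(Z\alpha)\le0$ form a compact set, and $JZ\alpha\ne0$ on this set because $\mu\in\Lm_0$. So \eqref{copos} holds for large $C$.

Thus the quadratic form $B_i(d,d)+C\|Jd\|^2$ is nonnegative on $K_i^0$. Projecting $d\in K_i$ onto $K_i^0$ moves it by at most $Ch_\mu(d)$, by Hoffman's lemma, and (a) follows.
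\end{proof}

\section{Convergence Analysis of ALMs}\label{s5}

\begin{Algorithm}[augmented Lagrangian method]\label{alg}
Choose $\lm^0\in\R^m$. For $k=0,1,\ldots$, choose $\rho_k\ge1$ and $\sigma_k\ge0$, and let $(x^{k+1},\lm^{k+1})$ be any step from $\lm^k$ with parameters $(\rho_k,\sigma_k)$.
\end{Algorithm}

We denote the displacement of this step by $d^k$ and put $\eta_k:=\sigma_k+1/\rho_k$ and $D_k:=D(\lm^k,\rho_k)$. The analysis is local in $x$, since the subproblems are restricted to $X$, but $X$ does not depend on $\lm^0$ or $\rho_k$. The same restriction is used in \cite[Proposition~5.2]{hs} to construct the iterates.

\begin{Theorem}[convergence from arbitrary multipliers]\label{conv}
There is $\delta>0$ such that the following holds for every $\lm^0\in\R^m$ and every sequence generated by Algorithm~{\rm\ref{alg}} with
\begin{equation}\label{region}
\eta_k\big(1+\|\lm^0-\olm\|\big)\le\delta\quad\mbox{for all }k.
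\end{equation}
\begin{enumerate}
\item The sequence $(x^k,\lm^k)$ converges to $(\ox,\hlm)$ for some $\hlm\in\Lm_0$, and
\begin{equation}\label{tail}
\Sigma_k:=\sum_{j\ge k}\rho_j\|d^j\|^2\le CE_k,\quad\mbox{where }E_k:=\|\lm^k-\hlm\|.
\end{equation}
\item For each compact set $W$ with $P_\Lm(W)\subset\Lm_+$ there are $C,\bar\eta>0$ with $C\sqrt{\bar\eta}<1$ such that, if $\lm^0\in W$ and $\sup_k\eta_k\le\bar\eta$, then
$$
\|x^{k+1}-\ox\|+\|\lm^{k+1}-\hlm\|\le C\sqrt{\eta_k}\,\|\lm^k-\hlm\|\quad\mbox{for all }k.
$$
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Take $r$, $\kappa$ and $\ve\le1$ from \eqref{G} for $\mu=\olm$, and put $\Lm':=\Lm\cap\B_\ve(\olm)$. Let $2\delta$ be a constant from Proposition~\ref{fej}(b) that serves all $\nu\in\Lm'$. By induction on $k$,
\begin{equation}\label{fk}
\|\lm^{k+1}-\nu\|^2+\kappa\rho_k\|d^k\|^2-\rho_kD_k\le\|\lm^k-\nu\|^2\quad\mbox{for all }\nu\in\Lm'.
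\end{equation}
Hence $\{\lm^k\}$ is bounded, $d^k\to0$, and $\rho_kD_k\to0$. By Lemma~\ref{limit}, all cluster points of $\{\lm^k\}$ lie in $\Lm_0$. Let $\lm'$ and $\lm''$ be two of them. The affine function $\nu\mapsto\|\lm'-\nu\|^2-\|\lm''-\nu\|^2$ vanishes on $\Lm'$ by \eqref{fk}. It therefore vanishes on the affine hull of $\Lm'$, which contains $\Lm$. Taking $\nu=\lm'$ gives $\lm'=\lm''$. Finally, summing \eqref{fk} with $\nu=\olm$ yields
$$
\kappa\Sigma_k\le\|\lm^k-\olm\|^2-\|\hlm-\olm\|^2\le2\|\lm^0-\olm\|E_k.
$$

(b) Choose $\ve'>0$ so that $W':=W\cup(P_\Lm(W)+\ve'\B)$ satisfies $P_\Lm(W')\subset\Lm_+$. Let $C'$ be the constant of Proposition~\ref{proj} for $W'$, and put $q_k:=C'\sqrt{\eta_k}$, $\nu^k:=P_\Lm(\lm^k)$ and $M_k:=\dist(\lm^k,\Lm)$. For small $\bar\eta$ we have $q_k\le1/4$ and $2q_0M_0\le\ve'$. As long as $\lm^k\in W'$,
$$
\max\big\{M_{k+1},\|\nu^{k+1}-\nu^k\|\big\}\le\|\lm^{k+1}-\nu^k\|\le q_kM_k.
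$$
So $q_kM_k$ is at least halved at each iteration, and $\|\lm^{k+1}-\nu^0\|\le\sum_{j\le k}q_jM_j\le\ve'$. By induction, all $\lm^k$ lie in $W'$. Then $\|\nu^k-\hlm\|\le\sum_{j\ge k}q_jM_j\le2q_kM_k$, and Proposition~\ref{proj} gives the claim with $C=3C'$.
\end{proof}

Part (b) gives Q-linear convergence with a constant penalty parameter whenever the {\em projection} of $\lm^0$ onto $\Lm$ satisfies the SOSC. For other starting points, $\hlm$ may be critical, so \eqref{G} fails at $\hlm$ and Proposition~\ref{fej} does not apply there. We obtain a substitute by examining the subproblem along the ray through $d^k$, where it is close to a cubic polynomial. From here on, constants may depend on the sequence but not on $k$.

\begin{Theorem}[descent estimate at the limit multiplier]\label{desc}
Let $\ph$ and $\Phi$ be ${\cal C}^4$. If \eqref{region} holds and $\eta_k\to0$, then for all large $k$,
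\begin{equation}\label{descent}
E_{k+1}^2\le E_k^2+\tfrac12\rho_kD_k+CE_k\,\rho_k\|d^k\|^2.
\end{equation}
\end{Theorem}

\begin{proof}
We take $k$ large, omit the index $k$, and use $u$ and $b$ as in Section~\ref{s3}. Since $d^k\to0$, we have $d\in K$. Let $F,h,Q,\Gamma$ denote the values of $F_{\hlm},h_{\hlm},Q_{\hlm},\Gamma_{\hlm}$ at $d$, and note that $h\ge0$. By \eqref{tail} and \eqref{tay},
\begin{equation}\label{sizes}
\rho\|d\|^2\le CE,\qquad\|u\|\le C\|d\|,\qquad\|Jd\|\le\|u\|+C\|d\|^2.
\end{equation}
All error terms will be measured by
$$
\omega:=\eta b+\sqrt{bE}\,\|d\|+E\|d\|^2.
$$
Since $\|u\|^2=2b/\rho$, the first inequality in \eqref{sizes} gives
\begin{equation}\label{small}
\|u\|^2+\rho\|u\|\|d\|^2+\rho\|d\|^4\le C\omega.
\end{equation}

{\bf Claim A.} {\em We have $Q\ge-C\omega$.}

By \eqref{tay4}, \eqref{crude} and \eqref{sizes}, $F\ge h/2-C\|d\|\|u\|-C\|d\|^3$. As $\sigma\le1/2$, it follows from \eqref{test2} that
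\begin{equation}\label{low}
0\ge D\ge\tfrac12h-(E+C\|d\|)\|u\|+\tfrac14\rho\|u\|^2-C\|d\|^3.
\end{equation}
Hence $\|d\|h\le C(E\|d\|^2+\|u\|\|d\|^2+\|d\|^4)\le C\omega$. If alternative (a) of Lemma~\ref{alt} holds at $\hlm$, the claim now follows from \eqref{sizes} and \eqref{small}.

Suppose that alternative (b) holds. Minimizing the right-hand side of \eqref{low} over $\|u\|$ and using $\rho^2\|d\|^2\le C\rho E$, we get
$$
-\rho^3D\le(\rho E+C\rho\|d\|)^2+C(\rho\|d\|)^3\le C\big(\rho E+(\rho E)^2\big).
$$
If $\rho E$ tended to zero along a subsequence, this would contradict (b). So $1/\rho\le CE$ for all large $k$. Consequently $\|u\|\le C\sqrt{bE}$ and $\|d\|\le CE$, which gives $\|d\|\|Jd\|\le C\omega$. The claim follows from \eqref{crude}.

{\bf Claim B.} {\em We have $\Gamma\ge D/2-C\omega$ and $b\le-3D+C\omega$.}

For $t\in[0,4]$, the vector $td$ is a small element of $K$. It is therefore admissible in the definition of $D$, and $U(td)=tu+O(\|d\|^2)$. By \eqref{tay4} and \eqref{small}, $|\ell(td,\lm,\rho)-p(t)|\le C\omega$, where
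$$
p(t):=\big(h+\la\lm-\hlm,u\ra\big)t+\big(\tfrac12Q+b\big)t^2+\Gamma t^3.
$$
Thus $p(t)\ge D-C\omega$ on $[0,4]$, while $p(1)\le D+C\omega$ by \eqref{test2}. The coefficients of $p$ satisfy
$$
\Gamma=\tfrac87p(\tfrac12)-\tfrac23p(1)+\tfrac1{42}p(4),\qquad
\tfrac12Q+b=2p(1)-4p(\tfrac12)-\tfrac32\Gamma.
$$
Since $\frac87-\frac23+\frac1{42}=\frac12$, the first identity gives $\Gamma\ge D/2-C\omega$. The second then gives $\frac12Q+b\le-\frac{11}4D+C\omega$. Together with Claim~A and $D\le0$, this proves Claim~B.

Combining \eqref{id}, \eqref{test2}, \eqref{tay4} and the two claims, we obtain
\begin{equation}\label{almost}
E_{k+1}^2-E^2\le2\rho\big(D+\sigma b-h-\tfrac12Q-\Gamma+C\|d\|^4\big)\le\rho D+C\rho\omega.
\end{equation}
It remains to absorb $\omega$. For any $\ve\in(0,1)$ and all large $k$, we have $\eta\le\ve$, so Young's inequality and Claim~B give
$$
\omega\le2\ve b+2\ve^{-1}E\|d\|^2\le-6\ve D+C\ve\omega+2\ve^{-1}E\|d\|^2,
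$$
with $C$ independent of $\ve$. For small $\ve$, this means that $\omega\le-12\ve D+4\ve^{-1}E\|d\|^2$. Inserting this in \eqref{almost} and fixing $\ve$ small enough proves \eqref{descent}.
\end{proof}

We can now prove the main result. Since $\rho_k\|x^{k+1}-\ox\|^2\le\Sigma_k$, its estimates control the primal sequence as well as the dual one.

\begin{Theorem}[rates of convergence of the ALM]\label{main}
Let the SOSC hold at $(\ox,\olm)$ and let $\lm^0\in\R^m$ be arbitrary. Consider any sequence generated by Algorithm~{\rm\ref{alg}} such that \eqref{region} holds, $\rho_k\to\infty$ and $\sigma_k\to0$. Then $(x^k,\lm^k)\to(\ox,\hlm)$ with $\hlm\in\Lm_0$, and the following hold.
\begin{enumerate}
\item If $\hlm\in\Lm_+$, the convergence is Q-superlinear.
\item If $\ph$ and $\Phi$ are ${\cal C}^4$ and $\hlm$ is not one-sided, then $\|\lm^k-\hlm\|+\Sigma_k\le Cq^k$ for some $q\in(0,1)$. In particular, the convergence is R-linear.
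\item If $\ph$ and $\Phi$ are ${\cal C}^4$ and $\rho_k=o(S_k)$, where $S_k:=\sum_{j<k}\rho_j$, then $\|\lm^k-\hlm\|+\Sigma_k\le C/S_k$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Convergence was proved in Theorem~\ref{conv}(a). For (a), apply Theorem~\ref{conv}(b) to a tail of the sequence, with $W$ a small ball around $\hlm$. If $E_k=0$ for some $k$, then \eqref{tail} shows that all later iterates equal $(\ox,\hlm)$. So we may assume in (b) and (c) that $E_k>0$ for all $k$.

Let $\nu\in\Lm_+$. Since $d^k\to0$ and $\eta_k\to0$, Theorem~\ref{known}(a) and Proposition~\ref{fej}(b) show that $\|\lm^k-\nu\|$ is eventually nonincreasing. Hence $\|\hlm-\nu\|\le\|\lm^k-\nu\|$ for large $k$, that is,
$$
\la\lm^k-\hlm,\nu-\hlm\ra\le\tfrac12E_k^2.
$$
This verifies \eqref{normal} with $\mu=\hlm$.

Let $C_1$ be the constant in \eqref{descent}, and define $V_k:=E_k+\frac12C_1\Sigma_k$. By \eqref{tail}, $E_k\le V_k\le CE_k$. Using $E_{k+1}\le(E_{k+1}^2+E_k^2)/(2E_k)$ and $\Sigma_k-\Sigma_{k+1}=\rho_k\|d^k\|^2$, we deduce from \eqref{descent} that
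$$
V_{k+1}\le V_k+\frac{\rho_kD_k}{4E_k}\quad\mbox{for large }k.
$$
If $\hlm$ is not one-sided, Theorem~\ref{growth} now gives $V_{k+1}\le(1-c)V_k$ for large $k$, which proves (b).

In general, Theorem~\ref{growth} gives $V_{k+1}\le V_k(1-c_1\min\{1,\rho_kV_k\})$ for some $c_1>0$. Therefore
$$
V_{k+1}^{-1}\ge V_k^{-1}+c_1\min\{V_k^{-1},\rho_k\}.
$$
Choose $k_0\ge1$ so that this inequality and $\rho_k\le c_1S_k$ hold for $k\ge k_0$. Then choose $c_2\in(0,c_1]$ with $V_{k_0}^{-1}\ge c_2S_{k_0}$. If $k\ge k_0$ and $V_k^{-1}\ge c_2S_k$, then $V_{k+1}^{-1}\ge c_2S_k+c_2\rho_k=c_2S_{k+1}$. This proves (c) by induction.
\end{proof}

The eventual monotonicity used in this proof is known as Fej\'er* monotonicity \cite{bb}. The observation that it forces an approach along normal directions is due to Bauschke, Krishan Lal and Wang \cite{bkw} for Fej\'er monotone sequences, and to Arakcheev and Bauschke \cite{ab} in general. For convex problems, the passage from dual growth to a rate goes back to Rockafellar \cite{r76} and Luque \cite{luq}.

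We next return to the local setting of \cite{hs}, where the subproblems are solved only to approximate stationarity. Define
$$
R(x,\lm):=\big\|x-P_\Th(x-\nabla_xL(x,\lm))\big\|+\big\|\Phi(x)-\prox_g(\Phi(x)+\lm)\big\|.
$$
When $\Th$ is affine and $x\in\Th$, this is the residual of \cite{hs}. The following result therefore contains \cite[Theorem~5.7]{hs}.

\begin{Corollary}[local convergence with polyhedral constraints]\label{local}
There are $\tau,\bar\rho,\bar\theta>0$ with the following property. Let $(x^0,\lm^0)$ be close enough to $(\ox,\olm)$, and let $\rho_k\ge\bar\rho$ and $\theta_k\in[0,\bar\theta]$. Then there is a sequence satisfying \eqref{upd}, $x^{k+1}\in\Th$, and
\begin{gather*}
\dist\big(-\nabla_x\AL(x^{k+1},\lm^k,\rho_k),N_\Th(x^{k+1})\big)\le\theta_kR(x^k,\lm^k),\\
\|x^{k+1}-x^k\|+\|\lm^{k+1}-\lm^k\|\le\tau R(x^k,\lm^k).
\end{gather*}
Every such sequence converges Q-linearly to a point of $\{\ox\}\times\Lm$, with error ratios $O(\theta_k+1/\rho_k)$.
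\end{Corollary}

\begin{proof}
The point $x':=P_\Th(x-\nabla_xL(x,\lm))$ satisfies $x-x'-\nabla_xL(x,\lm)\in N_\Th(x')$. Applying Theorem~\ref{known}(b) at $(x',\lm)$, we find $\tau>0$ and a closed ball ${\cal O}$ around $(\ox,\olm)$ on which
\begin{equation}\label{eb}
\|x-\ox\|+2\dist(\lm,\Lm)\le\tau R(x,\lm).
\end{equation}
Shrink ${\cal O}$ and take $\bar\rho$ large. By Proposition~\ref{proj}, an exact step taken at $(x,\lm)\in{\cal O}$ has $\|x^+-\ox\|+\|\lm^+-P_\Lm(\lm)\|\le\dist(\lm,\Lm)<\gamma$. So $x^+$ is stationary relative to $\Th$, and by \eqref{eb} the step satisfies both required inequalities.

Now consider any iterates satisfying these inequalities, and put $R_k:=R(x^k,\lm^k)$. By \eqref{upd}, $\nabla_x\AL(x^{k+1},\lm^k,\rho_k)=\nabla_xL(x^{k+1},\lm^{k+1})$ and $\lm^{k+1}\in\partial g\big(\Phi(x^{k+1})-\rho_k^{-1}(\lm^{k+1}-\lm^k)\big)$. Since $P_\Th$ and $I-\prox_g$ are nonexpansive, we get, as in \cite{hs},
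$$
R_{k+1}\le(\theta_k+\tau/\rho_k)R_k.
$$
If $\bar\theta+\tau/\bar\rho\le1/2$, the path from the $k$th iterate onward has length at most $2\tau R_k$. The iterates thus stay in ${\cal O}$, so the sequence can always be continued. It converges to a zero of $R$, which lies in $\{\ox\}\times\Lm$ by \eqref{eb}. The distance to the limit lies between $R_k/C$ and $2\tau R_k$, because $R$ is Lipschitz on ${\cal O}$. This gives the stated ratios, which are at most $1/2$ for small $\bar\theta$ and large $\bar\rho$.
\end{proof}

We end this section with the choice of the penalty parameters. Theorem~\ref{main}(b) holds however slowly they grow, and this allows us to keep them bounded. Fix $\beta>1$ and $\bar\sigma\ge0$, and set
\begin{equation}\label{rule}
\sigma_k:=\frac{\bar\sigma}{\rho_k},\qquad
\rho_{k+1}:=\begin{cases}\rho_k&\mbox{if }\|\lm^{k+1}-\lm^k\|\le\exp(-k/\sqrt{\rho_k}),\\ \beta\rho_k&\mbox{otherwise}.\end{cases}
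\end{equation}

\begin{Theorem}[linear convergence with bounded penalty parameters]\label{bdd}
Let $\lm^0\in\R^m$ and $\rho_0\ge1$ be arbitrary. Every sequence generated by Algorithm~{\rm\ref{alg}} with \eqref{rule} converges to $(\ox,\hlm)$ for some $\hlm\in\Lm_0$. If $\ph$ and $\Phi$ are ${\cal C}^4$ and $\hlm$ is not one-sided, then $\rho_k$ is eventually constant and the convergence is R-linear.
\end{Theorem}

\begin{proof}
Take $r$ and $\kappa$ from \eqref{G} at $\olm$, and put $M_k:=\|\lm^k-\olm\|$. Suppose first that $\rho_k$ is eventually constant. Then $u^k:=\rho_k^{-1}(\lm^{k+1}-\lm^k)$ decays geometrically, so $\lm^k$ converges R-linearly to some $\hlm$. By \eqref{G} and \eqref{test2},
$$
\kappa\|d^k\|^2-D_k\le M_k\|u^k\|+\tfrac12(r+\bar\sigma)\|u^k\|^2.
$$
Hence $x^k\to\ox$ R-linearly and $D_k\to0$. Lemma~\ref{limit} gives $\hlm\in\Lm_0$.

Suppose now that $\rho_k\to\infty$, and choose $k_0$ with $r\eta_{k_0}\le1/2$. At an iteration $k\ge k_0$ where the penalty parameter increases, Proposition~\ref{fej}(a) gives $M_{k+1}\le(1+8r\eta_k)M_k$. The product of these factors is finite, since $\eta_k=(1+\bar\sigma)/\rho_k$ decreases geometrically along such iterations. At the other iterations, $M_{k+1}\le M_k+\exp(-k/\sqrt{\rho_k})$. As $\rho_k$ is nondecreasing,
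$$
M_k\le C\Big(M_{k_0}+\sum_{j\ge0}\exp(-j/\sqrt{\rho_k})\Big)\le C\sqrt{\rho_k}.
$$
So $\eta_k(1+M_k)\to0$. Since $\eta_k$ is nonincreasing, a tail of the sequence satisfies \eqref{region}, and Theorem~\ref{main} applies to it. This proves convergence. Under the additional assumptions, part (b) of that theorem gives $\|\lm^{k+1}-\lm^k\|\le Cq^k\le\exp(-k/\sqrt{\rho_k})$ for large $k$. By \eqref{rule}, this contradicts $\rho_k\to\infty$, so the first case must occur.
\end{proof}

This proof gives no a priori bound on the final penalty parameter, and the ratio $q$ in Theorem~\ref{main}(b) may depend on the sequence.

\section{Examples of Composite Optimization Problems}\label{s6}

We begin with classes of problems that have no one-sided multipliers. For ${\cal C}^4$ problems in these classes, the SOSC at a single multiplier gives the linear rates of Theorems~\ref{main}(b) and~\ref{bdd} for every $\lm^0$.
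\begin{enumerate}
\item {\em Equality constraints:} $g=\delta_{\{0\}}$, the indicator function of the origin, and $\Th$ is affine. Then $\K$ is a subspace and $Q_\mu$ is even, so null directions come in opposite pairs.
\item {\em Strict complementarity at some multiplier:} $g$ is polyhedral, and for some $\nu\in\Lm$ the vectors $\nu$ and $-\nabla_xL(\ox,\nu)$ lie in the relative interiors of $\partial g(\oz)$ and $N_\Th(\ox)$. Again $\K$ is a subspace and $Q_\mu$ is even. The multiplier $\nu$ need not be $\olm$ or $\hlm$.
\item {\em Quadratic data:} $\ph$ and the components of $\Phi$ are polynomials of degree at most two, while $g$ and $\Th$ are arbitrary. Then $\Gamma_\mu=0$. This covers nonconvex quadratically constrained quadratic programs, including those with linear complementarity constraints.
\end{enumerate}

The remaining examples show that our results are sharp. In all of them $g=\delta_{\{0\}}$, $\ox=0$ and $\sigma_k=0$. We minimize over $\Th$; the minimizers lie in $X$ when $\|\lm^0\|$ is small.

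\begin{Example}[the linear rate cannot be improved]
Fix $q\in(0,1)$ and unit vectors $a_1,a_2\in\R^2$ with $\la a_1,a_2\ra=-q$. Let
$$
\Th=\R^2_+,\qquad\ph(x)=x_1x_2,\qquad\Phi(x)=x_1^2a_1+x_2^2a_2.
$$
Then $\Lm=\R^2$ and $\Lm_+=\{\lm\,|\,\la\lm,a_1\ra>0,\ \la\lm,a_2\ra>0\}$. With $t_i:=\rho x_i^2$, the subproblem minimizes $\sqrt{t_1t_2}+\frac12\|\lm^+\|^2$, where $\lm^+=\lm+t_1a_1+t_2a_2$. A minimizer has $\|\lm^+\|\le\|\lm\|$. If both $t_i$ were positive, stationarity would give $\la\lm^+,a_1\ra\la\lm^+,a_2\ra=1/4$. Hence $t_1t_2=0$ when $\|\lm\|<1/2$.

Start with a small $\lm^0\perp a_2$ such that $\la\lm^0,a_1\ra<0$. The method then projects alternately onto the lines $a_1^\perp$ and $a_2^\perp$. Thus $\|\lm^k\|=q^k\|\lm^0\|$ for {\em every} choice of the $\rho_k$, and the limit $0$ is critical. The penalty rule in \cite[Section~5]{hs} demands that the residual decrease by a fixed factor $\alpha$. If $\alpha<q$, it produces unbounded penalty parameters here, unlike \eqref{rule}.
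\end{Example}

The constraint $x^2=0$ in the next example is the standard model for critical multipliers; see \cite{is}.

\begin{Example}[the sublinear rate is attained]
Let $\Th=\R_+$, $\ph(x)=\frac23x^3$ and $\Phi(x)=x^2$. Then $\Lm=\R$, $\Lm_+=(0,\infty)$, and $0$ is one-sided. We have $\nabla_x\AL(x,\lm,\rho)=2x(x+\lm+\rho x^2)$. For $\lm^k<0$, the minimizer is the positive root, and so $\lm^{k+1}=-x^{k+1}<0$. Thus $E_k:=-\lm^k$ satisfies $E_k=E_{k+1}+\rho_kE_{k+1}^2$. It follows that $E_k\to0$ and $E_{k+1}^{-1}\le E_k^{-1}+\rho_k$, whence
$$
E_k\ge(E_0^{-1}+S_k)^{-1}.
$$
So Theorem~\ref{main}(c) is sharp, and no bounded sequence of penalty parameters gives a linear rate here.

Two variants with $\Th=\R$, neither of which has a one-sided multiplier, explain our other assumptions. First, for the same $\ph$, the points $x^{k+1}$ above are still strict local minimizers of the subproblems. So \eqref{test} cannot be replaced by stationarity, or even by local minimality, in Theorem~\ref{main}(b). Second, let $\ph(x)=\frac2p|x|^p$ with $3<p<4$. Exact steps give $E_k=E_{k+1}+\rho_kE_{k+1}^{1+s}$ with $s=(4-p)/(p-2)$. Bernoulli's inequality yields $E_k\ge(E_0^{-s}+sS_k)^{-1/s}$. So the ${\cal C}^4$ assumption cannot be weakened to H\"older continuity of the third derivatives with an exponent below one.
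\end{Example}

\begin{Example}[a prescribed constant penalty parameter does not suffice]
Consider the quadratic data
$$
\Th=\R^2_+\times\R,\qquad\ph(x)=x_3(x_1-x_2)+x_1x_2,\qquad\Phi(x)=\big(x_3-x_1^2+x_2^2,\,(x_1-x_2)^2\big).
$$
Here $\Lm=\{0\}\times\R$ and $\Lm_+=\{0\}\times(0,\infty)$. Put $y:=\Phi_1(x)$ and $t:=x_1-x_2$. Then $\Phi=(y,t^2)$ and $\ph=yt+t^2(x_1+x_2)+x_1x_2$. For fixed $(y,t)$, the least value of $\ph$ is $yt+|t|^3$. Minimizing $\AL$ over $y$ gives $\lm_1^+=-t$ and leaves the function
$$
|t|^3+\lm_2t^2+\frac\rho2t^4-\frac{(t+\lm_1)^2}{2\rho}.
$$
If $\lm_1\ne0$, its minimizers are nonzero and have the sign of $\lm_1$. Let $\rho_k\equiv\rho$, $\alpha_k:=\rho|\lm_1^k|$ and $s_k:=1-\rho\lm_2^k$. Stationarity and the dual update give
$$
\alpha_k=\alpha_{k+1}(1-2s_{k+1}+3\alpha_{k+1}),\qquad s_k=s_{k+1}+\alpha_{k+1}^2.
$$
Subtracting, we get $\alpha_k-s_k=(\alpha_{k+1}-s_{k+1})(1+2\alpha_{k+1})$. From $\lm^0=(1/\rho,0)$ we therefore have $\alpha_k=s_k>0$ and $s_k=s_{k+1}+s_{k+1}^2$ for all $k$, so $ks_k\to1$.

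Thus, for every large $\rho$, this sequence converges to $(0,1/\rho)\in\Lm_+$ at the exact order $1/k$, although \eqref{region} holds with $\olm=(0,1)$. Hence neither the condition $\rho_k\to\infty$ in Theorem~\ref{main} nor the adaptive rule in Theorem~\ref{bdd} can be replaced by a large constant that depends only on a bound for $\|\lm^0\|$. We do not know whether such an example exists with ${\cal C}^4$ data and equality constraints only.
\end{Example}

\end{document}
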